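# Quasi-Polynomial Template-based Verification of LTL Properties on Bounded Polynomial Programs with Fixed-Margin Witnesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee, Goharshady, Goharshady, Karrabi and Žikelić reduce the synthesis of polynomial LTL witnesses to a non-convex quadratic program. For a constraint system of size $N$, this gives a running time of $2^{N^{O(1)}}$. We show that the system need not be solved when the program variables are bounded and the unknown invariant is inductive with a margin. A convex relaxation, at a level logarithmic in the number of locations, is already sound.

If the degree, the margin and the number of invariant inequalities per location are fixed, and the invariant multipliers are polynomially bounded, then one convex program of size $2^{(\log N)^{O(1)}}$ proves the property whenever the non-convex system is solvable. With Handelman-type certificates it is a linear program, which is solved in quasi-polynomial time. With Putinar certificates it is a semidefinite program, and the same time bound holds under a quantitative strict feasibility condition. The method applies to every LTL formula. We also give a weaker result for refutation from a given initial state. Finally, we show that the logarithmic level is optimal for the linear relaxation, and that the problem is NP-hard if the margin is unrestricted.

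## 1 Introduction

***LTL Witnesses.*** A standard way to verify a formula of linear temporal logic (LTL) is to compose the program with an automaton and exhibit a ranking function on the product. Chatterjee et al. [8] define existential and universal Büchi ranking functions (EBRFs and UBRFs) for this purpose and prove them sound and complete. For polynomial programs, their Theorems 3 and 4 give sound and semi-complete reductions from witness synthesis to quadratic programming (QP). The universal reduction applies to formulas that have a deterministic Büchi automaton.

***The Cost of Synthesis.*** The QP is non-convex, because the region on which the ranking conditions must hold is itself unknown. Its complexity is called sub-exponential in [8], following the terminology of [15]. For a system of size $N$, this means $2^{N^{O(1)}}$. The exponent grows polynomially with both the number of variables and the number of locations, and the latter can be exponential in the formula.

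***Our Contributions.*** We consider programs with bounded variables. An invariant inequality $g\ge0$, whose coefficients have $\ell_1$-norm at most one, has *margin* $\varepsilon$ if transitions take $g\ge-\varepsilon$ to $g\ge\varepsilon$.

- **Witnesses.** We prove that a feasible point of a low-level moment relaxation of the template constraints is itself a sound witness (Theorem 1). For $K$ locations, $M$ signed monomials and $r$ inequalities per location, the level is $r^2\varepsilon^{-4}\log M\log K$, up to smaller logarithmic factors that also involve a bound on the invariant multipliers.
- **Verification.** We replace the QP by one linear or semidefinite program (Theorem 2). Its size is quasi-polynomial for fixed degree, $r$ and $\varepsilon$, and polynomially bounded multipliers. It is feasible whenever the universal QP of [8] has a solution with such a margin and such multipliers (Lemma 1). On these instances the running time drops from $2^{N^{O(1)}}$ to $2^{(\log N)^{O(1)}}$, provided the entries of the solution are at most exponential in $N$.
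- **Refutation.** For a given initial state, we synthesize EBRFs at a level linear in $K$ and logarithmic in $M$, for fixed branching and a fixed multiplier bound (Theorem 3).
- **Lower bounds.** The linear relaxation is unsound below level $\Omega(\log K)$ (Theorem 4). With an unrestricted margin, it is NP-hard to distinguish a solvable QP from a false property (Theorem 5).

***Motivation for Margins.*** Putinar's Positivstellensatz, which underlies the semi-completeness in [8], requires a compact domain and strict positivity. The margin measures this strictness. It concerns only the unknown invariant, and places no condition on guards, supplied invariants or the size of the ranking functions. Fixing it is nevertheless a real restriction, and we obtain no speed-up when it is very small. Our constants are large, and we make no claim about practical performance.

***Related Works on LTL Witnesses.*** Complete ranking arguments for $\omega$-regular properties go back to Vardi [26]. The Streett ranking functions used below are the non-probabilistic case of [2]. Recent work extends the scope of such witnesses [1, 25] and carries the QP reduction over to games [9]. We claim no novelty for the ranking conditions.

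***Related Works on Convex Synthesis.*** Fixing the multipliers in advance gives a convex but more restrictive problem, as for barrier certificates [21]. Wu et al. [27] approximate the set of valid template coefficients by semidefinite programs. Their guarantee is asymptotic in the relaxation degree, and a polynomial inequality in the coefficients remains to be solved. Given a margin, one could also grid the state space, or run Houdini [14] on a net of candidate polynomials. Both the grid and the net are exponential in the number of variables. Feldman et al. [12, 13] study the complexity of invariant inference with a SAT oracle. We know of no earlier bound for these template constraints that is quasi-polynomial in both variables and locations.

***Related Works on Moment Relaxations.*** Our relaxations are of the kinds introduced by Sherali and Adams [24], Lasserre [19] and Parrilo [20]. Reweighting a solution is a technique from [4], and measuring the progress of conditioning by entropy comes from correlation rounding [5, 6, 23]. Approximating a polynomial by sampling its monomials is classical [7]. Theorem 3 is a direct application of these ideas, and it pays for each location separately. The new step is Lemma 4. It conditions along a hypothetical counterexample and makes progress at all locations at once. The argument never recovers a solution of the QP.

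## 2 Transition Systems, LTL and Streett Specifications

***Transition Systems.*** A polynomial transition system $\mathcal T$ has $n$ real variables, a set $L$ of $K$ locations, an initial location $l_{init}$, an initial condition $\theta_{init}$ and finitely many transitions $\tau=(l,l',G_\tau,U_\tau)$. If $x\models G_\tau$, then $(l',U_\tau(x))$ is a successor of the state $(l,x)$. A *run* is an infinite path from an initial state.

As in [8], we are given conditions $\theta_l$ that hold at all reachable states. Updates are polynomial maps. Guards, $\theta_{init}$ and the $\theta_l$ are conjunctions of polynomial inequalities, and all coefficients are rational. **Throughout, $\mathcal T$ is bounded:** after rescaling, $\theta_l\subseteq[-1,1]^n$ for all $l$.

***Streett Specifications.*** A run satisfies a pair $(X,Y)$ of sets of locations if it visits $X$ finitely often or $Y$ infinitely often. A Streett specification is a finite set of pairs, all of which must hold on all runs. A Büchi specification $\mathcal B\subseteq L$ is the single pair $(L,\mathcal B)$.

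For an LTL formula $\varphi$, take the product of the program with a non-deterministic Büchi automaton for $\neg\varphi$, of size $2^{O(|\varphi|)}$. Let $F$ be the accepting locations of the product. The program satisfies $\varphi$ exactly when the product satisfies $(F,\emptyset)$.

***Ranking Functions.*** Given a pair $(X,Y)$ and polynomials $(\rho_l)_{l\in L}$, the *rank expressions* of a transition $\tau$ from $l$ to $l'$ are
$$\rho_l\qquad\text{and, if } l\notin Y,\qquad \rho_l-\rho_{l'}\circ U_\tau-\mathbf 1_X(l).$$
We call $\rho$ a *ranking function* if these are non-negative at every reachable state where $\tau$ is enabled. In that case every run satisfies the pair. In the Büchi case, when every state has a successor, setting $\rho=-1$ on unreachable states gives a UBRF in the sense of [8].

***Certificates.*** Write $\|w\|_1$ for the sum of the absolute values of the coefficients of $w$. The *domain* $\Delta$ of a conjunction is obtained by making its inequalities weak and intersecting with $[-1,1]^n$. We describe it by a list of inequalities $w\ge0$, built as follows. Scale the given polynomials to $\|w\|_1\le1$, add all $(1\pm x_i)/2$ and $(1-x_i^2)/2$, and then add $1-w$ for each $w$ listed so far.

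A *certificate template* of degree $D$ on $\Delta$ has one of two forms.

- *Linear variant:* $\sum_w c_ww$, where $w$ ranges over products of at most $D$ listed polynomials and the $c_w\ge0$ are unknowns.
- *Semidefinite variant:* $\sum_w\|B_w\mathbf m(x)\|_2^2\,w$, where $w$ ranges over $1$ and the listed polynomials. Here $\mathbf m$ is the vector of monomials of degree at most $D$, and the $B_w$ are square matrices of unknowns.

An instance of a template is a *certificate*. Every polynomial that is strictly positive on $\Delta$ is a certificate for all large $D$. This is the theorem of Krivine [18] in the linear variant and of Putinar [22] in the semidefinite variant. The QP of [8], following [3], uses Putinar certificates.

For a polynomial $P(x)$ whose coefficients depend on unknowns, the *requirement* "$P\unrhd0$ on $\Delta$" has the following meaning. Take a fresh certificate template $C$, write $P-C=\sum_\alpha e_\alpha x^\alpha$, take fresh unknowns $t_\alpha$, and impose
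$$t_\alpha\pm e_\alpha\ge0\quad(\alpha\ne0),\qquad e_0-\sum_{\alpha\neq0}t_\alpha\ge0.\tag{1}$$
These constraints hold with $t=0$ if $P=C$, and they imply $P\ge0$ on $\Delta$.

## 3 Sound Moment Witnesses

### 3.1 The Non-convex System

Fix a variant, integers $D,r\ge1$, and rationals $\varepsilon\in(0,1]$ and $\Lambda\ge1$. Fix also a set of *neutral* transitions, which may be empty. No margin is required on these, which is useful for steps that leave the variables unchanged.

Let $(v_j)_{j\in J}$ list the monomials of degree at most $D$ together with their negatives, and let $M=|J|$. For $l\in L$ and $1\le i\le r$ put
$$g_{l,i}=\sum_{j\in J}a_{l,i,j}\,v_j,\qquad a_{l,i,j}\ge0.$$
For each $(l,i)$, one coefficient abbreviates one minus the sum of the others, so that $\sum_ja_{l,i,j}=1$ identically. Thus $g_{l,i}$ ranges over all polynomials of degree at most $D$ with $\|g_{l,i}\|_1\le1$. For each Streett pair, take templates $\rho_l$ of degree $D$ with unrestricted coefficients.

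Let $\Delta_{init}$ be the domain of $\theta_{init}$, and let $\Delta_\tau$ be the domain of $\theta_l\wedge G_\tau$. The system $\Gamma$ consists of the sign constraints on the unknowns and the following requirements. Each multiplier $\sigma_j,\mu_j$ is a fresh certificate template on $\Delta_\tau$.

1. *Initiation.* For each $i$: $\;g_{l_{init},i}-\varepsilon\unrhd0$ on $\Delta_{init}$.
2. *Consecution.* For each $i$ and each non-neutral $\tau$, on $\Delta_\tau$:
$$g_{l',i}\circ U_\tau-\varepsilon-\sum_{j=1}^r\sigma_j\,(g_{l,j}+\varepsilon)\unrhd0,\qquad \Lambda-\sum_{j=1}^r\sigma_j\unrhd0.$$
For neutral $\tau$ we require $g_{l',i}\circ U_\tau-g_{l,i}\unrhd0$ instead.
3. *Ranking.* For each rank expression $P$ of each $\tau$: $\;P-\sum_j\mu_j\,(g_{l,j}+\varepsilon)\unrhd0$ on $\Delta_\tau$.

This is the joint synthesis of an invariant and a ranking function, as in [8, 10], with the margin made explicit. The system is a list of constraints $\pi(z)\ge0$ of degree at most three in the vector $z$ of all unknowns. Let $N$ be its encoding length. For fixed $D$ and $r$, this is polynomial in the input size.

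### 3.2 Moment Witnesses

Let $\mathcal P_q$ be the convex cone generated by the products $\pi_1\cdots\pi_j\,Q^2$ with $0\le j\le q$, where the $\pi_i$ are constraints of $\Gamma$, possibly repeated. In the linear variant $Q=1$. In the semidefinite variant $Q$ is any polynomial in $z$ of degree at most $q$. Note that $\mathcal P_q\mathcal P_{q'}\subseteq\mathcal P_{q+q'}$.

**Definition 1 (Moment Witness).** A *moment witness of level $q$* is a linear functional $E$ on the polynomials in $z$ of degree at most $5q$, such that $E[1]=1$ and $E\ge0$ on $\mathcal P_q$.

These conditions form a linear or semidefinite program of size $N^{O(q)}$, according to the variant. Evaluation at a solution of $\Gamma$ is a moment witness of every level. We write $E[\rho]$ for the result of applying $E$ to each coefficient of $\rho$. The following theorem, proved in Appendix A, is our main result.

**Theorem 1 (Soundness of Moment Witnesses).** *Let $\mathcal T$ be a bounded polynomial transition system with a Streett specification, and let $\lambda=\ln(4r\Lambda\varepsilon^{-1}\ln M)$. There is an explicit level*
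$$q^*=O\big(r^2\varepsilon^{-4}\lambda^2\,\ln M\,(\lambda+\ln K)\big)$$
*with the following property, in both variants. If $E$ is a moment witness of level at least $q^*$, then $E[\rho]$ is a ranking function for each pair. In particular, all runs satisfy the specification.*

The level does not depend on the size of $\rho$ or of the $\mu_j$, or on the number of steps needed to reach a state.

## 4 Template-based Synthesis by Convex Programming

***Synthesis of Universal Witnesses.*** The algorithm has three steps.

1. *Generating constraints.* Construct $\Gamma$.
2. *Relaxing.* Write down the convex program of Definition 1 at level $q^*$.
3. *Solving.* If a feasible point is found, return "Yes" with this point. Otherwise return "Unknown".

Exact semidefinite feasibility is not known to be decidable in polynomial time, so that variant needs a condition for its time bound. A solution of $\Gamma$ is *$b$-regular* if its entries have absolute value at most $2^b$ and the last expression in (1) is at least $2^{-b}$ in every requirement. It is *regular* if this holds for some $b\ge1$.

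We call polynomials $(f_l)$ a *strict UBRF* if $f_{l_{init}}>0$ on $\Delta_{init}$ and, on every $\Delta_\tau\cap\{f_l\ge0\}$, we have $f_{l'}\circ U_\tau>0$ and, when $l\notin\mathcal B$, also $f_l-f_{l'}\circ U_\tau\ge1$.

**Theorem 2 (Universal Soundness, Semi-Completeness and Complexity).** *For bounded polynomial transition systems, the algorithm is sound. Its convex program has size $N^{O(q^*)}$ and is feasible whenever $\Gamma$ is solvable. Moreover:*

1. *In the linear variant, it runs in time $N^{O(q^*)}$ and returns "Yes" whenever $\Gamma$ is solvable.*
2. *In the semidefinite variant, given $b$, it runs in time $b^{O(1)}N^{O(q^*)}$ and returns "Yes" whenever $\Gamma$ has a $b$-regular solution.*
3. *If a Büchi specification has a strict UBRF, then $\Gamma$, with $r=1$ and no neutral transitions, has a regular solution for all sufficiently large $D$, $1/\varepsilon$ and $\Lambda$, in both variants.*

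The bound $N^{O(q^*)}$ is $2^{(\log N)^{O(1)}}$ whenever $r$, $1/\varepsilon$ and $\log\Lambda$ are polylogarithmic in $N$. It is $2^{N^{o(1)}}$ whenever they are $N^{o(1)}$. For specifications other than Büchi, we claim completeness only relative to the solvability of $\Gamma$.

***Comparison with the QP.*** A degree-$D$ solution of the universal QP of [8] *with slack $\zeta\ge0$* consists of polynomials $f_l$ of degree at most $D$ and sums of squares $\sigma_\tau,\mu_\tau$ of degree at most $2D$, such that
$$f_{l_{init}}-\zeta,\qquad f_{l'}\circ U_\tau-\zeta-\sigma_\tau f_l,\qquad f_l-f_{l'}\circ U_\tau-1-\mu_\tau f_l\quad(l\notin\mathcal B)\tag{2}$$
are Putinar certificates of degree $D$ on their respective domains. We say that it has *margin $\varepsilon$* if $\zeta>0$ and $\zeta\ge4\varepsilon(\zeta+\|f_l\|_1)$ for all $l$.

**Lemma 1 (From the QP to $\Gamma$).** *Suppose that the QP has a degree-$D$ solution with margin $\varepsilon$, with $\|\sigma_\tau\|_1\le\Lambda-1$ for all $\tau$, and with all entries, including $\zeta$, at most $2^b$ in absolute value. Then the semidefinite system $\Gamma$ of degree $2D$, with $r=1$ and no neutral transitions, has a $(b+N)^{O(1)}$-regular solution.*

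Theorem 2 and Lemma 1 are proved in Appendix B. They have two immediate consequences.

**Corollary 1.** *Fix $D$ and $\varepsilon$, and let $\Lambda$ and $b$ be polynomial in the input size. On bounded programs that satisfy the hypothesis of Lemma 1, the Büchi specification is proved in quasi-polynomial time.*

**Corollary 2.** *Fix a bounded polynomial program and $D,r,\varepsilon,\Lambda$. For every LTL formula $\varphi$, the linear variant runs in time $2^{O(|\varphi|^2)}$. It proves $\varphi$ whenever $\Gamma$ is solvable for the product with the automaton for $\neg\varphi$.*

In the setting of Corollary 2, applying [15] to $\Gamma$ gives a bound that is doubly exponential in $|\varphi|$.

***Synthesis of Existential Witnesses.*** Let a Büchi specification and a rational initial state $s_0$ be given. An *EBRF at $s_0$* is a function $f$ with $f(s_0)\ge0$ and the following property. Every reachable state $s$ with $f(s)\ge0$ has a successor $s'$ with $f(s')\ge0$ and, unless $s$ is in $\mathcal B$, with $f(s')\le f(s)-1$. Following such successors gives a run that visits $\mathcal B$ infinitely often [8].

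Assume that each $\theta_l$ is covered by given *cells*. A cell is a conjunction of polynomial inequalities, together with at most $p$ transitions $\tau_i$, with targets $l_i$, that are enabled throughout it. Take templates $f_l=\sum_ja_{l,j}v_j$ as in Section 3.1. A *clause* of a cell consists of $F_0=-f_l$ and, for each $\tau_i$, one choice of
$$F_i=f_{l_i}\circ U_{\tau_i}\qquad\text{or, if } l\notin\mathcal B,\qquad F_i=f_l-f_{l_i}\circ U_{\tau_i}.$$
The system $\Gamma^\exists$ requires $f(s_0)\unrhd0$ on $[-1,1]^n$ and, for every clause,
$$\sum_i\sigma_iF_i-2\unrhd0,\qquad\Lambda-\sum_i\sigma_i\unrhd0$$
on the domain of its cell. Here $1/\Lambda$ plays the role of the margin. We define $N$, regular solutions and moment witnesses as before.

**Theorem 3 (Existential Soundness and Semi-Completeness).** *For a bounded system with a given initial state and given cells, there is a level $q'=O(K(p\Lambda)^4\ln M)$ such that every moment witness for $\Gamma^\exists$ of level $q'$ yields a degree-$D$ EBRF at $s_0$. An EBRF is computed under the conditions and within the times of Theorem 2(1, 2), with $\Gamma^\exists$ and $q'$ in place of $\Gamma$ and $q^*$. If some polynomials $f_l$ satisfy $f(s_0)>0$ and $\max_iF_i>0$ on the domain of every clause, then $\Gamma^\exists$ has a regular solution for all large $D$ and $\Lambda$.*

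The proof is in Appendix C. Some assumption on the initial state is needed. If $\mathcal B=L$ and all states have successors, then an EBRF exists exactly when $\theta_{init}$ is satisfiable, which is NP-hard to decide.

## 5 Lower Bounds

With the other parameters fixed, $q^*=O(\log K)$. This is optimal for the linear variant.

**Theorem 4 (Necessity of a Logarithmic Level).** *Let $q\ge1$ and $K>2q\cdot32^q$. There is a system with $K$ locations and no variables that violates a Büchi specification, but has a moment witness of level $q$ in the linear variant with $r=1$, $\varepsilon=1/8$ and $\Lambda=4$.*

The next bound applies to any sound method, whatever kind of witness it produces.

**Theorem 5 (Necessity of the Margin).** *There is a constant $D$ for which it is NP-hard to distinguish the following cases, even for bounded affine programs with three variables: (a) the universal QP has a degree-$D$ solution with positive slack; (b) some run violates the Büchi specification.*

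Under the exponential time hypothesis, therefore, no sound algorithm with running time $2^{N^{o(1)}}$ succeeds on every instance with a solvable QP. Both theorems are proved in Appendix D.

## 6 Conclusion

For bounded programs, and invariants with a fixed margin, a fixed number of inequalities and polynomially bounded multipliers, the non-convex step of template-based LTL verification can be replaced by a convex program of quasi-polynomial size. We leave open whether polynomial time is possible in this setting, and whether the linear dependence on $K$ in Theorem 3 is necessary.

## References

1. A. Abate, M. Giacobbe, S. Ichtchenko, D. Roy. Complete ω-regular supermartingale certificates. arXiv:2605.21134.
2. A. Abate, M. Giacobbe, D. Roy. Stochastic omega-regular verification and control with supermartingales. CAV 2024.
3. A. Asadi, K. Chatterjee, H. Fu, A. K. Goharshady, M. Mahdavi. Polynomial reachability witnesses via Stellensätze. PLDI 2021.
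4. B. Barak, J. Kelner, D. Steurer. Rounding sum-of-squares relaxations. STOC 2014.
5. B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS 2011.
6. F. Brandão, A. Harrow. Quantum de Finetti theorems under local measurements with applications. STOC 2013.
7. J. Bruck, R. Smolensky. Polynomial threshold functions, AC⁰ functions, and spectral norms. SIAM J. Comput. 21, 1992.
8. K. Chatterjee, A. K. Goharshady, E. K. Goharshady, M. Karrabi, Đ. Žikelić. Sound and complete witnesses for template-based verification of LTL properties on polynomial programs. FM 2024. arXiv:2403.05386.
9. K. Chatterjee, E. K. Goharshady, M. Karrabi, M. Seeliger, Đ. Žikelić. Automated approach for solving infinite-state polynomial reachability games. arXiv:2605.10169.
10. K. Chatterjee, H. Fu, A. K. Goharshady, E. K. Goharshady. Polynomial invariant generation for non-deterministic recursive programs. PLDI 2020.
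11. T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
12. Y. Feldman, N. Immerman, M. Sagiv, S. Shoham. Complexity and information in invariant inference. POPL 2020.
13. Y. Feldman, M. Sagiv, S. Shoham, J. Wilcox. Learning the boundary of inductive invariants. POPL 2021.
14. C. Flanagan, K. R. M. Leino. Houdini, an annotation assistant for ESC/Java. FME 2001.
15. D. Grigor'ev, N. Vorobjov. Solving systems of polynomial inequalities in subexponential time. J. Symb. Comput. 5, 1988.
16. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
17. W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 1963.
18. J.-L. Krivine. Anneaux préordonnés. J. Analyse Math. 12, 1964.
19. J. B. Lasserre. Global optimization with polynomials and the problem of moments. SIAM J. Optim. 11, 2001.
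20. P. Parrilo. Semidefinite programming relaxations for semialgebraic problems. Math. Program. 96, 2003.
21. S. Prajna, A. Jadbabaie. Safety verification of hybrid systems using barrier certificates. HSCC 2004.
22. M. Putinar. Positive polynomials on compact semi-algebraic sets. Indiana Univ. Math. J. 42, 1993.
23. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.
24. H. Sherali, W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. 3, 1990.
25. T. Takisaka, H. Qing, L. Zhang. Weakly non-negative supermartingales for omega-regular verification. arXiv:2607.17798.
26. M. Vardi. Verification of concurrent programs: the automata-theoretic framework. Ann. Pure Appl. Logic 51, 1991.
27. H. Wu, Q. Wang, B. Xue, N. Zhan, L. Zhi, Z.-H. Yang. Synthesizing invariants for polynomial programs by semidefinite programming. arXiv:2310.11133.

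## A Proof of Theorem 1

***Standard Facts.*** We use the following, with natural logarithms.

- The mean of $k$ draws without replacement from a finite population in $[-1,1]$ differs from the population mean by at least $t$ with probability at most $2e^{-kt^2/2}$ [17].
- For a mixture of distributions $P=\sum_iw_iP_i$, we have $H(P)-\sum_iw_iH(P_i)=\sum_iw_i\,\mathrm{KL}(P_i\|P)\ge0$. Also, $\mathrm{KL}(P'\|P)\ge\frac12\|P'-P\|_1^2$, which is Pinsker's inequality [11].

***Parameters.*** For a positive integer $k$, put
$$d=kr,\quad h=d\ln M,\quad\kappa=\frac1{16(1+h)},\quad\delta=2e^{-k\varepsilon^2/32},\quad\eta=\frac{2r(1+\Lambda)\delta}{\varepsilon}.$$
Fix the least $k$ with $\eta\le\varepsilon\kappa^2/128$. Then $k=O(\varepsilon^{-2}\lambda)$ and $\ln(1+h)=O(\lambda)$. Put
$$\beta=\kappa/8,\qquad u=\big\lfloor(2/\kappa)\ln\big(K(1+h)\big)\big\rfloor+1,\qquad q^*=4d(u+1).$$
This $q^*$ has the stated order. Note that $\beta,\eta\le1/128$ and $\delta\le\eta\le\varepsilon/8$.

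***Reweighting.*** Let $E$ have level $q$, and let $R\in\mathcal P_j$ with $j\le q$ and $E[R]>0$. Then $E_R[\,\cdot\,]=E[R\,\cdot\,]/E[R]$ is a moment witness of level $q-j$.

***Evaluating Requirements.*** For $x\in\Delta$, every certificate template on $\Delta$ satisfies $C(x)\in\mathcal P_1$. If $P\unrhd0$ is required on $\Delta$, then also $P(x)\in\mathcal P_1$, because
$$P(x)=C(x)+\Big(e_0-\sum_{\alpha\ne0}t_\alpha\Big)+\sum_{\alpha\ne0}\Big(\tfrac{1+x^\alpha}2(t_\alpha+e_\alpha)+\tfrac{1-x^\alpha}2(t_\alpha-e_\alpha)\Big).$$

All states below are reachable. For $s=(l,x)$ write $g_i(s)=g_{l,i}(x)$, which is an affine polynomial in $z$. We have $1+g_i(s)=\sum_ja_{l,i,j}(1+v_j(x))\in\mathcal P_1$.

Call $s$ *early* if it is reached from an initial state by zero or more neutral transitions. Write $s\leadsto s'$ if $s'$ is reached from $s$ by one non-neutral transition followed by zero or more neutral ones. Adding up the requirements along the neutral transitions shows that $g_i(s)-\varepsilon\in\mathcal P_1$ for early $s$. In the same way, if $s\leadsto s'$, then for each $i$ there are $\sigma_j\in\mathcal P_1$ with
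$$g_i(s')-\varepsilon-\sum_j\sigma_j\,(g_j(s)+\varepsilon)\in\mathcal P_1,\qquad\Lambda-\sum_j\sigma_j\in\mathcal P_1.\tag{3}$$

### A.1 Tests

For $\omega\in J^k$, put $A_{l,i,\omega}=\prod_{t=1}^ka_{l,i,\omega_t}\in\mathcal P_k$ and $v_\omega=\frac1k\sum_{t}v_{\omega_t}$. Then $\sum_\omega A_{l,i,\omega}=1$ and $\sum_\omega A_{l,i,\omega}v_\omega=g_{l,i}$. For $s=(l,x)$, define
$$Z_i(s)=\sum_{\omega:\,v_\omega(x)\ge0}A_{l,i,\omega},\qquad T(s)=\prod_{i=1}^rZ_i(s).$$
One may read $Z_i(s)$ as the probability that $k$ monomials sampled from $g_{l,i}$ have a non-negative mean at $x$.

A bar denotes the complement, as in $\bar Z=1-Z$. Both $Z_i(s)$ and $\bar Z_i(s)$ lie in $\mathcal P_k$. Hence any product of $j$ such factors lies in $\mathcal P_{jk}$, and so does its complement. In particular, $T(s),\bar T(s)\in\mathcal P_d$. Deleting factors from such a product cannot decrease its value under a witness of level at least $jk$.

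**Lemma 2.** *Both $Z_i(s)\big(g_i(s)+\frac\varepsilon2\big)+\delta$ and $\bar Z_i(s)\big(\frac\varepsilon2-g_i(s)\big)+\delta$ lie in $\mathcal P_{2k}$.*

*Proof.* We drop the indices $l,i$ and the argument $x$. The two polynomials have the form $\sum_{\omega,\omega'}A_\omega A_{\omega'}\big(c(\omega,\omega')+\delta\big)$, where respectively
$$c=\mathbf 1[v_\omega\ge0]\,(v_{\omega'}+\varepsilon/2)\qquad\text{and}\qquad c=\mathbf 1[v_\omega<0]\,(\varepsilon/2-v_{\omega'}).$$
In both cases $c\ge-1$, and $c\ge0$ unless $|v_\omega-v_{\omega'}|>\varepsilon/2$.

The product $A_\omega A_{\omega'}$ is invariant under permutations of the $2k$ indices, so we may replace $c$ by its average over these permutations. Under a random permutation, the first $k$ indices are drawn without replacement from the $2k$. The exceptional event says that their mean differs from the overall mean by more than $\varepsilon/4$. Its probability is at most $\delta$. Thus all averaged coefficients $c+\delta$ are non-negative. ∎

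**Lemma 3.** *Let $E$ have level at least $4d$. If $s\leadsto s'$, then $E[T(s)\bar T(s')]\le\eta$. If $s$ is early, then $E[\bar T(s)]\le\eta$.*

*Proof.* Fix $i$ and let $R=T(s)\bar Z_i(s')$. For each $j$, write $R=R_jZ_j(s)$, where $R_j,1-R_j\in\mathcal P_d$. Multiplying the first polynomial of Lemma 2 by $\sigma_jR_j$ gives
$$E[\sigma_jR\,(g_j(s)+\varepsilon)]\ge-\delta E[\sigma_jR_j]\ge-\delta E[\sigma_j].$$
Multiplying (3) by $R$ now gives $E[R\,(g_i(s')-\varepsilon)]\ge-\delta\Lambda$. Multiplying the second polynomial of Lemma 2, at $s'$, by $T(s)$ gives $E[R\,(\varepsilon/2-g_i(s'))]\ge-\delta$. All products used lie in $\mathcal P_{4d}$.

Adding the last two inequalities yields $E[R]\le2\delta(1+\Lambda)/\varepsilon=\eta/r$. Since $\bar T=\sum_iZ_1\cdots Z_{i-1}\bar Z_i$, summing over $i$ proves the first claim.

For early $s$, we have $E[\bar Z_i(s)(g_i(s)-\varepsilon)]\ge0$. With Lemma 2 this gives $E[\bar Z_i(s)]\le2\delta/\varepsilon\le\eta/r$, and we again sum over $i$. ∎

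### A.2 Conditioning along a Path

Fix a chain $s_0\leadsto s_1\leadsto\dots\leadsto s_m$ of any length, and write $T_t=T(s_t)$. A segment $[i,j]$ with $i\le j$ is *sharp* for $E$ if $E[\bar T_i]\le\beta$ and $E[T_j]\le\beta$.

**Observation.** *Let $E$ have level at least $5d$. Let $R$ be a product of at most four factors of the form $T_t$ or $\bar T_t$, among them $T_i$ and $\bar T_j$ with $i<j$. If $E[R]\ge\eta/\beta$, then $j\ge i+2$ and $[i+1,j-1]$ is sharp for $E_R$.*

Indeed, $j=i+1$ would give $E[R]\le\eta$ by Lemma 3. The same lemma gives $E[R\bar T_{i+1}]\le E[T_i\bar T_{i+1}]\le\eta$ and $E[RT_{j-1}]\le E[T_{j-1}\bar T_j]\le\eta$.

For $E$ of level at least $d$ and each location $l$, the numbers $E[\prod_iA_{l,i,\omega^i}]$ form a probability distribution $P_l^E$ on tuples $(\omega^1,\dots,\omega^r)\in J^{d}$. Let $H_l(E)\in[0,h]$ be its entropy. If $s_t$ is at location $l$, then $E[T_t]$ is the $P_l^E$-probability of an event that depends only on $s_t$.

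For a segment $S$ whose states occupy the set $I$ of locations, define
$$\Phi(E,S)=\sum_{l\in I}\big(1+H_l(E)\big).$$
We always have $1\le\Phi(E,S)\le K(1+h)$.

**Lemma 4 (Simultaneous Progress).** *Let $E$ have level $q\ge5d$, and let $S$ be sharp for $E$. Then there are a moment witness $E'$ of level $q-4d$ and a segment $S'$, sharp for $E'$, such that $\Phi(E',S')\le(1-\kappa/2)\,\Phi(E,S)$.*

*Proof.* Write $S=[i_0,i_3]$ and $V(t)=E[T_t]$. By Lemma 3,
$$V(t)-V(t+1)\le E[T_t\bar T_{t+1}]\le\eta.$$
The same holds for every witness of level at least $4d$.

*Choosing a window.* Let $i_1$ be the last index in $S$ with $V(i_1)\ge1/2$. Then $i_1<i_3$. Also $V(i_1)<1/2+\eta<1-\beta$, so $i_1>i_0$.

Let $E^+=E_{T_{i_1}}$ and $V^+(t)=E^+[T_t]$. We have $V^+(i_1+1)\ge1-2\eta$ and $V^+(i_3)\le2\beta$. Let $i_2$ be the first index after $i_1$ with $V^+(i_2)<3/4$. Then $i_2\ge i_1+2$ and $V^+(i_2)\ge3/4-\eta$, so $i_2<i_3$. By construction,
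$$V^+(t)-V(t)\ge\tfrac14\quad\text{for } i_1<t<i_2,\qquad E[T_{i_1}\bar T_{i_2}]\ge\tfrac18.\tag{4}$$
Let $I$ be the set of locations of $S$. Let $W\subseteq I$ be the set of locations of the states $s_t$ with $i_1<t<i_2$.

*Branching.* Let $R$ range over the sixteen products that contain one of $T_t,\bar T_t$ for each $t\in\{i_0,i_1,i_2,i_3\}$. These products sum to one. We omit those with $E[R]=0$. They contribute nothing to $P_l^E$, since the numbers $E[R\prod_iA_{l,i,\omega^i}]$ are non-negative and sum to $E[R]$. Hence $P_l^E=\sum_RE[R]\,P_l^{E_R}$, and
$$\sum_RE[R]\,H_l(E_R)\le H_l(E)\qquad\text{for every } l.\tag{5}$$

For $l\in W$, the first part of (4) gives $\|P_l^{E^+}-P_l^E\|_1\ge1/2$. The sixteen products refine the split into $T_{i_1}$ and $\bar T_{i_1}$. Therefore
$$\sum_RE[R]\,H_l(E_R)\le H_l(E)-V(i_1)\,\mathrm{KL}\big(P_l^{E^+}\big\|P_l^E\big)\le H_l(E)-\tfrac1{16}\qquad(l\in W).\tag{6}$$

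Put $I_R=W$ if $R$ contains $T_{i_1}\bar T_{i_2}$, and $I_R=I$ otherwise. Let $\Phi_R=\sum_{l\in I_R}(1+H_l(E_R))$. Compare $\sum_RE[R]\Phi_R$ with $\Phi(E,S)$ one location at a time. A location in $W$ loses at least $1/16$, by (6). A location in $I\setminus W$ is dropped on branches of total weight at least $1/8$, so by (5) it loses at least $1/8$. Since $\Phi(E,S)\le|I|(1+h)$, we obtain
$$\sum_RE[R]\,\Phi_R\le\Phi(E,S)-\frac{|I|}{16}\le(1-\kappa)\,\Phi(E,S).$$

*Choosing a branch.* Call $R$ *good* if it contains $T_{i_0}\bar T_{i_3}$ and $E[R]\ge\kappa/16$. The other products have total weight at most $2\beta+4\kappa/16=\kappa/2$. As every $\Phi_R$ is non-negative, some good $R$ satisfies
$$\Phi_R\le\frac{1-\kappa}{1-\kappa/2}\,\Phi(E,S)\le(1-\kappa/2)\,\Phi(E,S).$$

We have $E[R]\ge\kappa/16\ge\eta/\beta$. Apply the Observation with $(i,j)=(i_1,i_2)$ if $R$ contains $T_{i_1}\bar T_{i_2}$, and with $(i,j)=(i_0,i_3)$ otherwise. It gives a segment $S'$ that is sharp for $E'=E_R$ and has all its locations in $I_R$. Thus $\Phi(E',S')\le\Phi_R$. ∎

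Consequently, **a witness of level at least $(4u+1)d$ has no sharp segment.** Otherwise $u$ applications of Lemma 4 would give $1\le e^{-u\kappa/2}K(1+h)<1$.

### A.3 Completing the Proof

**Lemma 5.** *If $E$ has level at least $(4u+3)d$, then $E[g_i(s)+\varepsilon]\ge0$ for every reachable $s$ and every $i$.*

*Proof.* Suppose that $E[g_i(s)+\varepsilon]<0$, and put $y=E[\bar Z_i(s)]$. By Lemma 2 and $1+g_i(s)\in\mathcal P_1$,
$$0>E[Z_i(s)(g_i(s)+\varepsilon)]+E[\bar Z_i(s)(g_i(s)+\varepsilon)]\ge\tfrac\varepsilon2(1-y)-\delta-y.$$
Since $\delta\le\varepsilon/8$ and $\varepsilon\le1$, this gives $E[\bar T(s)]\ge y>\varepsilon/4$.

Choose a chain $s_0\leadsto\dots\leadsto s_m=s$ with $s_0$ early. By Lemma 3, $E[\bar T_0]\le\eta$. Hence $m>0$ and
$$E[T_0\bar T_m]\ge\varepsilon/4-\eta\ge\varepsilon/8\ge\eta/\beta.$$
By the Observation, reweighting by $T_0\bar T_m$ produces a witness of level at least $(4u+1)d$ that has a sharp segment. This is impossible. ∎

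*Proof of Theorem 1.* Let $\tau$ be enabled at a reachable state $s=(l,x)$, and let $P$ be a rank expression of $\tau$. The ranking requirement gives
$$E[P(x)]\ge\sum_jE\big[\mu_j(x)\,(g_j(s)+\varepsilon)\big],\qquad\mu_j(x)\in\mathcal P_1.$$
If $E[\mu_j(x)]>0$, then the $j$-th term is non-negative by Lemma 5 applied to $E_{\mu_j(x)}$, whose level is at least $q^*-1\ge(4u+3)d$. If $E[\mu_j(x)]=0$, the term equals $E[\mu_j(x)(g_j(s)+1)]$, which is non-negative. So $E[P(x)]\ge0$.

Rank expressions are affine in the coefficients of $\rho$. Hence $E[P(x)]$ is the value at $x$ of the corresponding rank expression of $E[\rho]$. ∎

## B Proofs of Theorem 2 and Lemma 1

*Proof of Theorem 2.* Soundness is Theorem 1. The size bound and feasibility were noted after Definition 1. Part 1 follows because linear programming is in polynomial time.

*Part 2.* Start from a $b$-regular solution. Increase every $t_\alpha$ by $2^{-b}/(2N)$. All constraints (1) then have value at least $2^{-b}/(2N)$. Near this point, the constraints have Lipschitz constant $2^{(b+N)^{O(1)}}$. We can therefore move each vector $(a_{l,i,j})_j$ slightly towards the uniform distribution, so that all constraints of $\Gamma$ are at least $2^{-(b+N)^{O(1)}}$. It follows that all constraints are positive on a full-dimensional cube whose vertices are rational and have bit size $(b+N)^{O(1)}$.

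Let $E^\circ$ be the average over this cube. For each product $\pi$ of at most $q^*$ constraints, the matrix $(E^\circ[\pi z^\alpha z^{\alpha'}])_{|\alpha|,|\alpha'|\le q^*}$ is positive definite. It is rational, of bit size $b^{O(1)}N^{O(q^*)}$, which bounds its least eigenvalue from below.

Hence, for some $S=b^{O(1)}N^{O(q^*)}$, the feasible set contains a ball of radius $2^{-S}$ in the hyperplane $E[1]=1$, centred at a point of norm at most $2^S$. Positive semidefiniteness of a rational matrix has an exact polynomial-time separation procedure. The ellipsoid method [16] therefore finds an exactly feasible rational point in time $S^{O(1)}$. If none is found within this time, we return "Unknown".

*Part 3.* Let $f$ be a strict UBRF. Let $g$ be a positive multiple of $f$ with all $\|g_l\|_1\le1$, and let $\rho=2f+1$. Let $P$ be either $g_{l'}\circ U_\tau-\varepsilon$ or a rank expression of $\tau$. For $\varepsilon=0$, the polynomial $P$ is positive on $\Delta_\tau\cap\{g_l+\varepsilon\ge0\}$. By compactness this persists for some $\varepsilon>0$, as does the positivity of $g_{l_{init}}-\varepsilon$ on $\Delta_{init}$.

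Put $\sigma=c\max(0,-g_l-\varepsilon)$. For large $c$, compactness gives $P-\sigma(g_l+\varepsilon)>0$ on all of $\Delta_\tau$. By the Weierstrass theorem, we may replace $\sigma$ by a polynomial that is positive on $\Delta_\tau$. Choose $\Lambda$ greater than the maxima of these finitely many multipliers.

Now the multipliers and the left sides of all requirements are strictly positive on their domains. By the theorems of Krivine and Putinar they are certificates for large $D$, even after a small constant is subtracted. This gives a regular solution. It extends to larger $D$ and $\Lambda$. It also extends to smaller $\varepsilon$, since lowering $\varepsilon$ only adds certificates to the left sides. ∎

*Proof of Lemma 1.* Put $c=\zeta/(4\varepsilon)$, $g_l=(f_l-\zeta/2)/c$ and $\rho_l=2f_l+1$. Then $\|g_l\|_1\le1$ and $g_l+\varepsilon=f_l/c-\varepsilon$. Write $f$ for $f_l$ and $f'$ for $f_{l'}\circ U_\tau$, and similarly for $g$ and $\rho$. Then
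$$\begin{aligned}
g-\varepsilon&=(f-\zeta)/c+\varepsilon,\\
g'-\varepsilon-\sigma_\tau(g+\varepsilon)&=(f'-\zeta-\sigma_\tau f)/c+\varepsilon\sigma_\tau+\varepsilon,\\
\rho-2c\,(g+\varepsilon)&=2c\varepsilon+1,\\
\rho-\rho'-1-2c\mu_\tau(g+\varepsilon)&=2(f-f'-1-\mu_\tau f)+2c\varepsilon\mu_\tau+1.
\end{aligned}$$
By (2), wherever a left side is required in $\Gamma$, the right side is a certificate plus a constant that is at least $\varepsilon$.

Next, $1\pm x^\alpha=\frac12(1\pm x^\alpha)^2+\frac12(1-x^{2\alpha})$. The term $1-x^{2\alpha}$ telescopes into a sum of squared monomials times factors $1-x_i^2$. So $\|\sigma_\tau\|_1-\sigma_\tau$ is a certificate of degree $2D$, and $\Lambda-\sigma_\tau$ is a certificate plus a constant that is at least one.

All Gram matrices in these certificates have entries bounded by $2^{(b+N)^{O(1)}}$, and so do their square roots $B_w$. Since $\varepsilon\ge2^{-O(N)}$, the solution is $(b+N)^{O(1)}$-regular. ∎

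## C Proof of Theorem 3

Put $\gamma=1/(2(p+1)\Lambda)$, $k=\lceil2/\gamma^2\rceil$ and $q'=\lceil8K\gamma^{-4}\ln M\rceil+k+1$. For a witness $E$, define the distributions $P_l(j)=E[a_{l,j}]$ and $P^{(2)}_l(j,j')=E[a_{l,j}a_{l,j'}]$.

***Removing Correlations.*** Suppose that $\|P_l^{(2)}-P_l\otimes P_l\|_1>\gamma^2/2$ for some $l$. Reweight by $a_{l,j}$, where $j$ is drawn from $P_l$. By Pinsker's inequality, the expected entropy of $P_l$ falls by more than $\gamma^4/8$. The expected entropies at the other locations do not rise. So some $j$ lowers $\sum_lH(P_l)$ by more than $\gamma^4/8$.

This sum lies in $[0,K\ln M]$. After at most $8K\gamma^{-4}\ln M$ steps, we therefore reach a witness $E$ of level at least $k+1$ with
$$\|P_l^{(2)}-P_l\otimes P_l\|_1\le\gamma^2/2\qquad\text{for all } l.$$
It can be found by trying all $N^{O(q')}$ products of the $a_{l,j}$.

***Extracting the EBRF.*** Let $\hat f=E[f]$, and let $s=(l,x)$ be reachable. Draw $\omega\in J^k$ with probability $E[A_{l,\omega}]$, in the notation of Appendix A.1. Each $v_{\omega_t}(x)$ has mean $\hat f(s)$ and variance at most one. Any two of them have covariance at most $\gamma^2/2$. Hence $v_\omega(x)$ has variance at most $1/k+\gamma^2/2\le\gamma^2$.

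If $\sigma,\Lambda-\sigma\in\mathcal P_1$, then $0\le E[\sigma A_{l,\omega}]\le\Lambda E[A_{l,\omega}]$. Therefore
$$\big|E[\sigma f(s)]-E[\sigma]\hat f(s)\big|\le\sum_\omega E[\sigma A_{l,\omega}]\,\big|v_\omega(x)-\hat f(s)\big|\le\Lambda\gamma.$$

Take a cell that contains a reachable state $s$, and evaluate one of its clauses at $s$. Each $F_i$ involves $f$ at no more than two reachable states, so
$$\sum_iE[\sigma_i]\,E[F_i]\ge2-2(p+1)\Lambda\gamma=1.$$
Thus $E[F_i]\ge1/\Lambda$ for some $i$. If $\hat f(s)\ge0$, then $i\ne0$.

This holds for every clause of the cell. Hence there is one transition $\tau_i$ for which every permitted choice of $F_i$ has $E[F_i]\ge1/\Lambda$, since otherwise the failing choices would form a clause. Finally, $\hat f(s_0)\ge0$. So $\Lambda\hat f$ is an EBRF at $s_0$. The original moment witness is computed as in Appendix B.

***Semi-Completeness.*** Scale $f$ so that all $\|f_l\|_1\le1$. For large $c$, the functions $\sigma_i=c\max(F_i,0)$ satisfy $\sum_i\sigma_iF_i>2$ on the compact domain of the clause. Approximate them by positive polynomials and conclude as in Theorem 2(3). ∎

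## D Proofs of the Lower Bounds

*Proof of Theorem 4.* Take the path $1\to2\to\dots\to K$ with a self-loop at $K$, no neutral transitions, and $\mathcal B=\{1,\dots,K-1\}$. Its only run violates the specification. Since there are no variables, each certificate template is a single non-negative unknown.

For $1\le j<K$, define an assignment $z^{(j)}$ as follows.

- At locations $t\le j$, set $g_t=1/2$, with $\sigma=1/4$ on the outgoing transition.
- At locations $t>j$, set $g_t=-1/2$, with $\sigma=2$ on the outgoing transition.
- Set $\rho=1$. Use $\mu=1$ for the rank expressions $\rho_t$, and $\mu=4$ for the decrease at $K$.
- Set the template $C$ in (1) to zero in every requirement.

The constraints $C\ge0$ have value zero for all $j$. The consecution constraint for $j\to j+1$ has value $-25/32$ at $z^{(j)}$. All other constraints have values in $[1/8,4]$.

Let $E$ be the average over the $z^{(j)}$. Consider a product of at most $q$ constraints, none of the form $C\ge0$. It is at least $8^{-q}$ for all but at most $q$ values of $j$, and it is at least $-4^q$ for those. Its average is non-negative, because $K-1-q\ge q\cdot32^q$. ∎

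*Proof of Theorem 5.* We reduce from Subset Sum with positive integers $c_1,\dots,c_t$ and positive target $c_0$. Divide all of them by $S=c_0+\dots+c_t$. Put
$$\gamma=2^{-t-2}/S,\qquad\nu_i=\tfrac12(\gamma^2/12)^i,\qquad\zeta=\nu_t\gamma^2/(t+3).$$

The program has variables $x_1,x_2,x_3$, the invariant $[0,1]^3$, and locations $\mathit{head},0,\dots,t,\mathit{err},\mathit{end}$. It starts at $\mathit{head}$ with all variables zero. The locations $\mathit{err}$ and $\mathit{end}$ have self-loops, and $\mathcal B$ contains every location except $\mathit{err}$. The remaining transitions are as follows.

| Transition | Guard | Update |
|---|---|---|
| $\mathit{head}\to0$ | $x_1\le1-\zeta$ | $x_2:=x_1,\ x_3:=0$ |
| $\mathit{head}\to\mathit{err}$ | $x_1\ge1-\zeta$ | none |
| $i-1\to i$, for $e\in\{0,1\}$ | $e/2\le x_2\le(e+1)/2$ | $x_2:=2x_2-e,\ x_3:=x_3+ec_i$ |
| $t\to\mathit{head}$, for each sign | $\pm(x_3-c_0)\ge\gamma$ | $x_1:=x_1+\zeta$ |
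| $t\to\mathit{end}$ | true | none |

If no subset has sum $c_0$, then a run can return to $\mathit{head}$ after every pass, and it eventually reaches $\mathit{err}$. This is case (b).

Otherwise, let $\sum_ie_i^*c_i=c_0$ with $e_i^*\in\{0,1\}$, and put $\xi=\sum_ie_i^*2^{-i}+2^{-t-1}$. Let $(b_i,b_i')$ be the value of $(x_2,x_3)$ at location $i$ in the pass with $x_1=\xi$. Then $b'_t=c_0$, and $|b_i-1/2|\ge\gamma$ for $i<t$. Put $Q_i=(x_2-b_i)^2+(x_3-b_i')^2$ and $y=\xi-x_1$, and define
$$f_{\mathit{head}}=y,\qquad f_i=y+(i+1)\zeta-\nu_iQ_i,\qquad f_{\mathit{err}}=-\gamma,\qquad f_{\mathit{end}}=1.$$

We check that $f_{l'}\circ U_\tau-\zeta-\sigma f_l$ is a certificate of constant degree for every transition. We use the following fact. If a guard inequality gives $w\ge\gamma$ for an affine $w$, then $w^2-\gamma^2=(w-\gamma)^2+2\gamma(w-\gamma)$ is a certificate.

- For $\mathit{head}\to0$, take $\sigma=(1-y/2)^2$. The expression is $y^2(2-\xi+x_1)/4$.
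- For $i-1\to i$, take $\sigma=1$. The expression is $\nu_i(12\gamma^{-2}Q_{i-1}-Q_i\circ U_\tau)$. If $e=e_i^*$, this is a sum of squares. If $e\ne e_i^*$, it is $\nu_i$ times
$$(8Q_{i-1}+4-Q_i\circ U_\tau)+8(\gamma^{-2}-1)Q_{i-1}+4\gamma^{-2}(Q_{i-1}-\gamma^2).$$
The first two terms are globally non-negative quadratics, and hence sums of squares. The third is a certificate, because the guard keeps $x_2$ on one side of $b_{i-1}$ at distance at least $\gamma$.
- For $t\to\mathit{head}$, take $\sigma=1$. The expression is $\nu_t(Q_t-\gamma^2)$, which is a certificate by the guard.
- For $\mathit{head}\to\mathit{err}$, take $\sigma=2$. The expression is $2(x_1-1+\zeta)+(2-2\xi-3\zeta-\gamma)$. The constant is non-negative because $1-\xi\ge2\gamma\ge2\zeta$.
- For the loop at $\mathit{err}$, take $\sigma=2$. For transitions into $\mathit{end}$, take $\sigma=0$. The expressions are the non-negative constants $\gamma-\zeta$ and $1-\zeta$.

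The initial condition in (2) holds because $\xi\ge\zeta$. A decrease is required only at $\mathit{err}$, where $\mu=1/\gamma$ makes the last expression in (2) vanish. This is case (a). All numbers have polynomial bit size, so the reduction runs in polynomial time. ∎
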